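\documentclass[runningheads]{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\mw}{\mathit{mw\_sel}}
\newcommand{\oes}{\mathit{oe\_sel}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\CL}{\mathit{CL}}
\newcommand{\BL}{\mathit{BL}}
\newcommand{\RV}{\mathit{RV}}
\newcommand{\PM}{\mathit{PM}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newtheorem{observation}{Observation}

\title{Pairwise and Odd-Even Encodings of Cardinality Constraints are
Exponentially Incomparable in Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pairwise and Odd-Even Encodings in Resolution}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A cardinality constraint $x_1+\dots+x_n<k$ can be translated into CNF through a selection
network of the pairwise or of the odd-even type. Both translations are arc-consistent. We
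ask whether they admit equally short resolution refutations, and show that they do not.
Fix $m\ge2$, let $n$ be a power of $m$, and consider the $m$-Wise and $m$-Odd-Even
Selection Networks of Karpi\'nski and Piotr\'ow with columns of equal size. If the
constraint is contradicted by $k=\floor{n/3}$ disjoint clauses, each on three or four
consecutive inputs, then the odd-even encoding has a refutation of length linear in its
size, while the $m$-wise encoding needs length $2^{n^{1-o(1)}}$. For another formula, made
of disjoint parts of constant size, the lower bound holds for every order of the inputs. A
third formula gives the opposite separation, again for every order. The exponent is optimal
up to the $o(1)$ term. The lower bounds do not depend on the choice of mergers, and they
remain true when sorters are encoded in both directions.
\end{abstract}

\section{Introduction}

Many problems given to SAT-solvers contain a cardinality constraint $x_1+\dots+x_n<k$. A
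popular way to turn it into clauses is to describe a network that selects the $k$ largest
inputs, and to forbid the value 1 on the $k$-th output. The wires of the network become new
variables, which the solver can use in learned clauses. The choice of a network therefore
affects both the size of the formula and the proofs that the solver is able to write.

Karpi\'nski and Piotr\'ow \cite{kp} introduced two families of such networks. Both arrange
the inputs in $m$ columns, select recursively in each column and merge the results. The
\emph{$m$-Odd-Even Selection Network} does just that. The \emph{$m$-Wise Selection Network}
sorts the rows first, so that fewer elements have to be selected and merged. They report
that the second approach saves variables, and yet the first one leads to faster solving. On
their MaxSAT-derived benchmarks, with $m=4$, the odd-even encoding had 16 time-outs and the
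4-wise encoding had 40. This suggests a question. Are the proofs merely harder to find when
the rows are sorted first, or can short proofs cease to exist?

\vspace{0.1cm}

\noindent{\bf Related work:} The two families descend from the sorting networks of Batcher
\cite{batcher} and Parberry \cite{parberry}. Odd-even networks were applied to constraints
in \cite{es,asin,abio}. Codish and Zazon-Ivry \cite{cz} proposed the pairwise ones and
argued that they are preferable. These papers compare encodings by size, by unit
propagation or by experiments. Recent theoretical work \cite{kps} also concentrates on size.
Anbulagan and Grastien \cite{ag} and Reeves et al.\ \cite{reeves} showed experimentally that
it matters which inputs an encoding groups together. The latter found that the order of the
literals can have more influence than the type of the encoding.

The closest theorem that we know concerns parity. Chew, de Colnet, Slivovsky and Szeider
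\cite{chew} proved that two contradictory parity constraints are, with high probability,
exponentially hard for resolution when one of them is encoded in a random order. That
hardness disappears when the order is well chosen. The closest method is that of Liew
\cite{liew}, who proves that associativity of multiplication is hard for resolution by a
reduction from a perfect matching formula, in which wires become functions of the edges at
one vertex. Our reduction has the same form. We know of no earlier superpolynomial
separation between pairwise and odd-even encodings.

\vspace{0.1cm}

\noindent{\bf Our contribution:} We prove the following for every fixed $m\ge2$, for $n$ a
power of $m$ and for columns of equal size. The case $m=2$ is that of the classical pairwise
and odd-even selection networks.

\begin{enumerate}
\item Cut $x_1,\dots,x_n$ into $k\le n/3$ intervals of nearly equal length and write one
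positive clause on each. Together with the $m$-wise encoding of $x_1+\dots+x_n<k$, these
clauses need refutations of length $2^{k^{1-o(1)}}$ (Theorem~\ref{thm:clauses}).
\item There is a formula made of disjoint parts of constant size that contradicts a
cardinality constraint and, with its $m$-wise encoding, needs length $2^{n^{1-o(1)}}$ for
\emph{every} order of the inputs (Theorem~\ref{thm:order}).
\item With the $m$-odd-even encoding both examples have refutations of constant width and of
length linear in the size of the encoding, provided that $n/k$ is bounded in the first one
(Corollary~\ref{cor:easy}).
\item A third formula has a linear refutation with the $m$-wise encoding, and needs length
$2^{n^{1-o(1)}}$ with the $m$-odd-even encoding for every order of the inputs
(Theorem~\ref{thm:converse}).
\end{enumerate}

A run of a clause-learning solver that uses no rules beyond resolution yields a resolution
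refutation \cite{bks}, so the lower bounds apply to all such solvers, whatever their
heuristics.

The main new tool is a routing lemma for the row-sorting levels of the $m$-wise network
(Lemma~\ref{lem:routing}). By fixing some inputs we can bring together almost linearly many
triples of the remaining inputs, grouped in any way we like, so that different triples never
interact. This makes the network contain a matching formula on an expander.

\vspace{0.1cm}

\noindent{\bf Structure of the paper:} Section~\ref{sec:pre} recalls the networks and the
facts that we use. The routing lemma is proved in Section~\ref{sec:routing} and applied to
$m$-wise encodings in Section~\ref{sec:lower}. Section~\ref{sec:comp} treats odd-even
encodings, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

The integer $m\ge2$ is fixed, and all asymptotic notation may depend on it. We write
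$[m]=\{1,\dots,m\}$ and $n=m^d$. Vectors are compared coordinatewise.

A \emph{network} is built of sorters with at most $m$ inputs, which return their inputs in
non-increasing order. The inputs of the network and the outputs of its sorters are called
\emph{wires}, and each wire is also a Boolean variable. A \emph{run} is the assignment to
all wires that is produced by a binary input. A \emph{$k$-selection network} returns the $k$
largest inputs, sorted, on wires $y_1,\dots,y_k$.

\begin{definition}[the two networks \cite{kp}]
For $k=1$ both $\oes^n_k$ and $\mw^n_k$ compute the maximum. For $2\le k\le n$ they cut the
input into $m$ columns of $n/m$ consecutive elements.
\begin{enumerate}
\item The network $\oes^n_k$ recursively selects $\min(n/m,k)$ elements from each column and
passes them to a merger.
\item The network $\mw^n_k$ first sorts each row, sending its $i$-th largest element to
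column $i$. Then it recursively selects $\min(n/m,\floor{k/i})$ elements from column $i$ and
passes them to a merger.
\end{enumerate}
\end{definition}

We allow any correct mergers. In particular, the merger of $\oes^n_k$ may be any network that
returns, in sorted order, the $k$ largest elements of $m$ sorted columns.

\begin{definition}[encoding]
Let a sorter have inputs $u_1,\dots,u_r$ and outputs $v_1,\dots,v_r$. Its \emph{forward} and
\emph{backward} clauses are, respectively,
\[
u_{i_1}\wedge\dots\wedge u_{i_p}\Rightarrow v_p
\qquad\text{and}\qquad
v_p\Rightarrow u_{i_1}\vee\dots\vee u_{i_{r-p+1}},
\]
for $1\le p\le r$ and all choices of distinct indices. For a $k$-selection network $f$, the
formula $\enc(f)$ consists of all forward clauses and the clause $\neg y_k$. A clause is
\emph{local} if it contains only wires of one sorter and is true in every run. Adding all
local clauses to $\enc(f)$ gives $\enc^+(f)$.
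\end{definition}

The formula $\enc(f)$ is the standard encoding of $x_1+\dots+x_n<k$. We prove upper bounds
for $\enc$ and lower bounds for $\enc^+$, which includes the backward clauses. Unless an
order is mentioned, $x_i$ is the $i$-th input of the network.

\begin{definition}[splitter]
The \emph{splitter} of dimension $t$ has wires $(\ell,q)$, where $0\le\ell\le t$ and
$q\in[m]^t$. The wire $(0,q)$ is called input $q$. For every set of $m$ points that differ
only in coordinate $\ell\ge1$, level $\ell$ has a sorter that reads their wires
$(\ell-1,q)$ and puts the $q_\ell$-th largest value on $(\ell,q)$.

Index $n$ inputs by $[m]^d$ in lexicographic order. A network \emph{starts with $L$
splitting levels} if it consists of levels $1,\dots,L$ of the splitter of dimension $d$,
followed by a network, the \emph{tail}, whose inputs are the wires of level $L$.
\end{definition}

\begin{observation}\label{obs:start}
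If $m^L\le k\le n$, then $\mw^n_k$ starts with $L$ splitting levels.
\end{observation}

\begin{proof}
By induction, every call at recursion depth $\ell<L$ has to select at least
$m^{L-\ell}\ge2$ elements, so it sorts its rows. These sorters form level $\ell+1$. \qed
\end{proof}

The \emph{cone} of a wire $(\ell,q)$ is the set of inputs $u$ with $u_i=q_i$ for all
$i>\ell$. Its \emph{lower box} consists of the $u\le q$ in the cone, and its \emph{upper box}
of the $u\ge q$ in the cone.

\begin{observation}\label{obs:box}
In a splitter:
\begin{enumerate}
\item a wire is 1 if all inputs in its lower box are 1, and it is 0 if all inputs in its
upper box are 0;
\item for any vector $\tau$, the outputs do not change if the value of every input $u$ is
moved to $u+\tau$, with addition modulo $m$ in each coordinate.
\end{enumerate}
\end{observation}

\begin{proof}
The lower box of $(\ell,q)$ contains the lower boxes of $q_\ell$ inputs of the sorter that
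produces it. Its upper box contains the upper boxes of $m-q_\ell+1$ of these inputs. The
first statement follows by induction on $\ell$. For the second one, a shift in coordinate
$i$ commutes with the levels before $i$, and only permutes the inputs of each sorter of
level $i$. \qed
\end{proof}

Resolution derives $C\vee D$ from $C\vee x$ and $D\vee\neg x$. The \emph{length} of a
refutation is its number of clauses, and its \emph{width} is the largest number of literals
in one of them. We allow weakening and tautological initial clauses, which reduce neither
measure. Substituting constants or literals for variables turns a refutation into a
refutation of the new formula that is no longer. We also use two known results.

\begin{lemma}[Ben-Sasson and Wigderson \cite{bsw}]\label{lem:bsw}
If every refutation of a 3-CNF with $N$ variables has width at least $\omega\ge3$, then
every refutation of it has length $2^{\Omega((\omega-3)^2/N)}$.
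\end{lemma}

\begin{lemma}[Local Lemma, see \cite{as}]\label{lem:lll}
Let finitely many events be determined by independent random variables. Suppose that for
each event $A$, the probabilities of the events sharing a variable with $A$, including $A$
itself, sum to at most $1/4$. Then with positive probability none of the events occurs.
\end{lemma}

This is the general form of the Local Lemma with the weights $2\Pr(A)$.

\section{Routing in Splitters}\label{sec:routing}

In this section we work in a splitter of dimension $t$, where $t$ is large. Suppose that a
sorter receives one variable and $m-1$ constants. The variable appears on a single output,
and the constants decide on which one. In this way a variable can be steered from an input
$p$ to any output $z$, correcting one coordinate at each level. The difficulty is that the
constants must themselves be computed by the splitter, for many variables at once. We
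control them through their boxes, and we keep the routes apart by choosing the targets at
random, as Valiant and Brebner \cite{vb} do for packets.

\subsection{Scattered Sets}

The \emph{height} of a vector $q$ is $\hgt(q)=\sum_i\bigl(q_i-\frac{m+1}{2}\bigr)$. Put
\[
\Delta=t^{2/3},\qquad R=\ceil{6\Delta}+2m+2,\qquad \eta=\frac1{96m^4}.
\]
A point of $[m]^t$ is \emph{balanced} if all its prefixes have height in $[-\Delta,\Delta]$.
By Kolmogorov's inequality, the fraction of unbalanced points is at most
$m^2t/\Delta^2=o(1)$.

\begin{definition}[routes and scattered sets]
The \emph{route} from $p$ to $z$ consists of the points
$r_\ell(p,z)=(z_1,\dots,z_\ell,p_{\ell+1},\dots,p_t)$, $0\le\ell\le t$. Two routes
\emph{collide} if a point of one is within Hamming distance $R$ of a point of the other. Let
$\kappa(p,p')$ be the probability that the routes from $p$ and $p'$ to two independent
uniform points of $[m]^t$ collide. A set $P$ of balanced points is \emph{scattered} if
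\[
\sum_{p'\in P\setminus\{p\}}\kappa(p,p')\le\eta\qquad\text{for every }p\in P.
\]
\end{definition}

A subset of a scattered set is scattered.

\begin{lemma}\label{lem:scatter}
Fix $\alpha>0$. Let $|I|\ge\alpha m^t$ and let $\pi_1,\pi_2:I\to[m]^t$ be injections. Then
there is $J\subseteq I$ with $|J|\ge m^{(1-o(1))t}$ such that $\pi_1(J)$ and $\pi_2(J)$ are
scattered.
\end{lemma}

\begin{proof}
A Hamming ball of radius $R$ has at most $(tm)^R$ points. If $p'$ and $z'$ are uniform and
independent, then every $r_\ell(p',z')$ is uniform. The union bound gives, for every $p$,
\[
\sum_{p'\in[m]^t}\kappa(p,p')\le W:=(t+1)^2(tm)^R=m^{o(t)}.
\]
Remove from $I$ the elements that have an unbalanced image. At least half of $I$ remains.
Sample the remaining elements independently with probability $\rho=\eta/(4W)$. Given that
$\beta$ is sampled, the sum of $\kappa(\pi_i(\beta),\pi_i(\beta'))$ over the other sampled
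$\beta'$ has expectation at most $\eta/4$, for $i=1,2$. By Markov's inequality both sums are
at most $\eta$ with probability at least $1/2$. Let $J$ be the set of sampled elements for
which this happens. Both images of $J$ are scattered, and its expected size is at least
$\rho|I|/4$. \qed
\end{proof}

\subsection{Absorbing Triples}

\begin{lemma}[routing]\label{lem:routing}
Let $t$ be large enough. Let a scattered set $P\subseteq[m]^t$ be partitioned into triples,
each with a \emph{weight} 1 or 2. Call an assignment to $P$ \emph{legal} if the number of
1's in each triple equals its weight. Then the inputs outside $P$ can be fixed so that, over
all legal assignments:
\begin{enumerate}
\item all outputs of the splitter are constant;
\item for every sorter there is a triple whose values determine all wires of that sorter.
\end{enumerate}
\end{lemma}

\begin{proof}
{\em Targets.} Call $\ell$ a \emph{junction} of a triple $T$ if it is the last coordinate in
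which some two points of $T$ differ. A triple has at most two junctions. A point $z$ is
\emph{admissible} for $T$ if it is balanced and, at every junction $\ell$, it has $z_\ell=1$
when the weight is 1 and $z_\ell=m$ when the weight is 2. The fraction of admissible points
is at least $m^{-2}-o(1)\ge1/(2m^2)$.

Choose for every $T$, independently, a uniform admissible target $z^T$, and take the three
routes from $T$ to $z^T$. For $T\ne T'$, a route of $T$ collides with a route of $T'$ with
probability at most $4m^4\sum_{p\in T,\,p'\in T'}\kappa(p,p')$. For a fixed $T$ these
probabilities sum to at most $12m^4\eta=1/8$. Each event depends on two targets, so by
Lemma~\ref{lem:lll} we can choose the targets so that routes of different triples never
collide.

\smallskip
{\em Side wires.} Fix $T$ and write $z=z^T$. The wires $(\ell,q)$ with $q_i=z_i$ for all
$i\le\ell$ form a complete $m$-ary tree with root $(t,z)$. The children of a wire are the
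inputs of the sorter that produces it, and its cone is the set of leaves below it. The
\emph{route wires} $(\ell,r_\ell(p,z))$, $p\in T$, form three paths in this tree. The sorters
that produce them are the \emph{route sorters} of $T$. Those inputs of these sorters that are
not route wires of $T$ are its \emph{side wires}. Their cones are pairwise disjoint and
avoid $T$.

Consider a route sorter of level $\ell$. If the weight is 1, we prescribe the value 1 to
$z_\ell-1$ of its side wires and 0 to the others. If the weight is 2, we prescribe 0 to
$m-z_\ell$ of them and 1 to the others. This is possible: the sorter has $m-1$ side wires
unless $\ell$ is a junction, and at a junction the required number is zero.

\smallskip
{\em Inputs.} For each side wire with the prescribed value 1, set its lower box to 1. For
each side wire with the prescribed value 0, set its upper box to 0. We have to check that no
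input receives both values and that no point of $P$ receives a value. For $p\in P$ both boxes
of the wire $(0,p)$ equal $\{p\}$. So it is enough to show that, among the side wires and the
wires $(0,p)$, the lower box of one wire $(\ell,q)$ never meets the upper box of another wire
$(\ell',q')$.

Within one triple the cones are disjoint. Suppose that the wires belong to different triples
and that the boxes meet. Then $q'\le q$, so the Hamming distance between $q$ and $q'$ is at
most $\hgt(q)-\hgt(q')$. A point on a route between balanced points has height at most
$3\Delta$ in absolute value. Each of $q,q'$ differs in at most one coordinate from a point on
a route of its triple. Hence $\hgt(q)-\hgt(q')\le6\Delta+2m$, and these two route points are
within distance $R$. This is a collision, a contradiction.

Fix the remaining inputs outside $P$ arbitrarily. By Observation~\ref{obs:box}, every side
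wire has its prescribed value, whatever the values on $P$ are.

\smallskip
{\em Legal assignments.} Let $T$ have weight 1. We claim that each route wire carries the
disjunction of the inputs from $T$ in its cone. Assume this for the route wires that enter a
route sorter of level $\ell$. Their cones are disjoint, so at most one of them is 1. Thus the
sorter receives $z_\ell-1$ or $z_\ell$ ones. Its output number $z_\ell$, which is the route
wire, carries the disjunction, and its other outputs are constant. The last route wire
$(t,z)$ is the constant 1. For weight 2 the same argument works with conjunctions, and the
last route wire is the constant 0.

A sorter that reads a route wire is a route sorter. By induction on the level, every wire
other than a route wire is therefore constant. Both statements follow. \qed
\end{proof}

\begin{example}
We show the construction for one triple. Let $m=2$, $t=3$, and let $T=\{111,121,112\}$ have
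weight 1 and values $a,b,c$. The junctions are 2 and 3, and we take $z=211$. Setting the
inputs $211$, $221$ and $212$ to 1 sends $a,b,c$ to the wires $(1,211)$, $(1,221)$ and
$(1,212)$. The side wire $(1,222)$ is made 0 by setting the input $222$ to 0. Level 2 puts
$a\vee b$ on $(2,211)$ and $c$ on $(2,212)$. Level 3 sorts these two values and returns the
constants 1 and 0.
\end{example}

\section{Refutations of $m$-Wise Encodings}\label{sec:lower}

We first describe the hard formula and a general condition under which it can be found
inside an encoding. Then we check this condition for our two examples.

\subsection{A Matching Formula}

\begin{definition}[matching formula]
Let $G$ be a simple 3-regular bipartite graph with sides $V_1,V_2$ of size $s$, and let $v_0$
be a vertex. Put $\delta(v_0)=2$ and $\delta(v)=1$ for $v\ne v_0$. The edges are Boolean
variables. The \emph{constraint} of $v$ says that exactly $\delta(v)$ edges at $v$ are true.
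The formula $\PM(G,v_0)$ contains, for every $v$, all clauses on the three edges at $v$ that
follow from its constraint.
\end{definition}

The formula is unsatisfiable, because the two sides ask for different numbers of edges.
Exponential bounds for perfect matching formulas of bounded degree are known \cite{ioss}. We
need this particular variant, so we include a proof by the method of \cite{bsw}.

\begin{lemma}\label{lem:pm}
For every large $s$ there is a graph $G$ such that, for every $v_0$, all refutations of
$\PM(G,v_0)$ have length $2^{\Omega(s)}$.
\end{lemma}

\begin{proof}
There is $\varepsilon>0$ such that, in almost every 3-regular bipartite graph, each set
$Z_1\subseteq V_1$ with $|Z_1|\le\varepsilon s$ has at least $1.9|Z_1|$ neighbours
\cite[Sect.~4.6]{hlw}. Take such a graph. Let $Z$ be a set of vertices with
$1\le|Z|\le\varepsilon s$, and let $Z_i=Z\cap V_i$. At least $1.9|Z_1|-|Z_2|$ of the $3|Z_1|$
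edges at $Z_1$ leave $Z$. Hence the induced graph $G[Z]$ has at most $1.1|Z|$ edges.

A \emph{loose piece} of $Z$ is either a single vertex of degree at most 1 in $G[Z]$, or a
pair of adjacent vertices, both different from $v_0$ and of degree at most 2 in $G[Z]$. Any
assignment can be \emph{repaired} on a loose piece $X$: the constraints of $X$ can be
satisfied by changing only edges that touch $X$ and do not touch $Z\setminus X$. Indeed, a
single vertex has two edges that leave $Z$. For a pair, we make the common edge false and
then adjust one edge leaving $Z$ at each of the two vertices.

Let $g$ be the number of vertices that lie in loose pieces, and let $n_i$ be the number of
vertices of degree $i$ in $G[Z]$. The bound on edges gives $n_3-n_1-2n_0\le0.2|Z|$, so
$n_3\le0.2|Z|+2g$. Let $B$ consist of $v_0$ and the vertices of degree 3 in $G[Z]$. A vertex
of $Z$ that lies in no loose piece either belongs to $B$ or has two neighbours in $B$.
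Therefore $|Z|\le g+2.5(n_3+1)$, and so
\begin{equation}\label{eq:loose}
g\ge(|Z|-5)/12.
\end{equation}
If $|Z|\le5$, then $G[Z]$ has at most $|Z|$ edges, so it has a vertex of degree at most 1 or
it is a 4-cycle. Thus $Z$ has a loose piece in all cases.

For a clause $C$, let $\mu(C)$ be the size of a smallest set $Z$ whose constraints imply $C$.
Every loose piece $X$ of such a set touches an edge that occurs in $C$. Otherwise we could
take an assignment that satisfies the constraints of $Z\setminus X$ and falsifies $C$, and
repair it on $X$. In particular, the empty clause has $\mu>\varepsilon s$. Initial clauses
have $\mu\le1$, and the value of a derived clause is at most the sum of the values of its
premises. So every refutation contains a clause $C$ with
$\varepsilon s/2<\mu(C)\le\varepsilon s$.

Consider a smallest set $Z$ for this clause. Each of the $g$ vertices in its loose pieces is
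an end of an edge occurring in $C$, or is adjacent to such an end. One edge accounts for at
most 6 vertices. By \eqref{eq:loose}, the clause $C$ has $\Omega(s)$ literals, and
Lemma~\ref{lem:bsw} completes the proof. \qed
\end{proof}

\subsection{The Reduction}

Let $f$ start with $L$ splitting levels. Suppose that its inputs are partitioned into
\emph{blocks} and that each block $\beta$ has a \emph{quota} $h_\beta$.

\begin{definition}[block formula]
A \emph{block formula} is a conjunction of CNF formulas $\Phi_\beta$, one for each block. The
formula $\Phi_\beta$ uses the inputs in $\beta$ and possibly some private variables. Every
assignment to $\beta$ with exactly $h_\beta$ ones must extend to a model of $\Phi_\beta$.
\end{definition}

Fix $j<L$, put $t=L-j$, and write the points of $[m]^d$ as
\[
(a,q,c)\in[m]^j\times[m]^t\times[m]^{d-L}.
\]
The inputs with given $q$ and $c$ form the \emph{cell} $(q,c)$. The first $j$ levels act on
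each cell separately, as a splitter of dimension $j$. For given $a$ and $c$, the wires
$(\ell,(a,q,c))$ with $j\le\ell\le L$ form a splitter $S_{a,c}$ of dimension $t$.

\begin{definition}[linking]\label{def:link}
Let $S_1,S_2$ be two different splitters of the form $S_{a,c}$. A set $I$ of blocks
\emph{links} them if there are injections $\pi_1,\pi_2:I\to[m]^t$ and inputs
$x^1_\beta,x^2_\beta\in\beta$ for $\beta\in I$, lying in $2|I|$ different cells, with the
following property. Take any $J\subseteq I$ and prescribe any constants to the inputs of
$S_i$ outside $\pi_i(J)$, for $i=1,2$. Then all inputs of $f$, except for $x^1_\beta$ and
$x^2_\beta$ with $\beta\in J$, can be fixed so that:
\begin{enumerate}
\item a block $\beta$ has $h_\beta-1$ fixed ones if $\beta\in J$, and $h_\beta$ otherwise;
\item for all values of the free inputs, input $\pi_i(\beta)$ of $S_i$ equals $x^i_\beta$ for
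$\beta\in J$, and the other inputs of $S_i$ have the prescribed values.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:red}
Fix $\alpha>0$ and suppose that a set of at least $\alpha m^t$ blocks links two splitters.
Let $K=\sum_\beta h_\beta$ and $K'\in\{K-1,K+1\}$. Let $\Psi$ consist of a block formula, of
local clauses of $f$, and of clauses on the outputs of $f$ that hold in every run with
exactly $K'$ ones in the input. Then every refutation of $\Psi$ has length at least
$2^{m^{(1-o(1))t}}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scatter}, choose a set $J$ of $3s\ge m^{(1-o(1))t}$ linking blocks with
both images scattered. Identify $J$ with the edge set of the graph $G$ from
Lemma~\ref{lem:pm}. Take $v_0\in V_2$ if $K'=K-1$, and $v_0\in V_1$ otherwise. A vertex
$v\in V_i$ defines the triple $\{\pi_i(e):e\text{ is an edge at }v\}$ of inputs of $S_i$. We
give it the weight $\delta(v)$ if $i=1$, and $3-\delta(v)$ if $i=2$. Apply
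Lemma~\ref{lem:routing} to $S_1$ and to $S_2$, and obtain the constants that it asks for by
Definition~\ref{def:link}.

A \emph{state} of a vertex $v$ is one of the three assignments to its edges that satisfy its
constraint. A state of $v\in V_1$ sets $x^1_e=e$, and a state of $v\in V_2$ sets
$x^2_e=\neg e$, for the edges $e$ at $v$. A \emph{legal run} is obtained by choosing a state
for each vertex. The states need not agree on common edges. Every triple then has the right
weight, and the number of ones in the input is
\[
K-3s+\sum_{v\in V_1}\delta(v)+\sum_{v\in V_2}(3-\delta(v))=K'.
\]

We claim that, over the legal runs, the wires of each sorter of $f$ are determined by the
state of one vertex, and the outputs of $f$ are constant. A cell contains at most one free
input, which settles the sorters of the first $j$ levels. Networks are monotone and preserve
the number of ones, so changing $x^i_e$ changes exactly one wire of level $j$. This wire is
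input $\pi_i(e)$ of $S_i$. Hence all splitters $S_{a,c}$ other than $S_1$ and $S_2$ are
constant. The sorters of $S_1$ and $S_2$ are covered by Lemma~\ref{lem:routing}. The same
lemma shows that all wires of level $L$ are constant, and therefore so is the tail.

The six non-constant Boolean functions of the state of $v$ are exactly the six literals on
the edges at $v$. So we can substitute for each wire the constant or the literal that gives
its value in legal runs. In particular, $x^1_e$ becomes $e$ and $x^2_e$ becomes $\neg e$.
Every block now has exactly its quota of ones, for all values of the edges. For a block
outside $J$, substitute the values from a suitable model for its private variables. For a
block $e\in J$, choose one model for $e=0$ and one for $e=1$, and substitute $0$, $1$, $e$ or
$\neg e$ for each private variable accordingly.

The clauses of the block formula and the clauses on the outputs become identically true. A
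local clause becomes true, or it becomes a clause on the edges at one vertex that holds in
all three states. Such a clause belongs to $\PM(G,v_0)$. Thus the substitution turns a
refutation of $\Psi$ into a refutation of $\PM(G,v_0)$, and Lemma~\ref{lem:pm} applies. \qed
\end{proof}

\subsection{Disjoint Clauses}

For $k\le n/3$, cut $x_1,\dots,x_n$ into $k$ intervals of lengths $\floor{n/k}$ or
$\ceil{n/k}$. The formula $\CL^n_k$ has one clause for each interval, the disjunction of its
variables. Every model has at least $k$ ones.

\begin{theorem}\label{thm:clauses}
Let $2m^L\le k\le n/3$, and let $f$ be any $k$-selection network that starts with $L$
splitting levels. Then every refutation of $\CL^n_k\wedge\enc^+(f)$ has length at least
$2^{m^{(1-o(1))L}}$ as $L\to\infty$. In particular, for $f=\mw^n_k$ the length is at least
$2^{k^{1-o(1)}}$ as $k\to\infty$. Both bounds are uniform in $n$.
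\end{theorem}

\begin{proof}
The blocks are the intervals, with quota 1. Take $j=1$ and number the values of $c$ by
$1,\dots,n/m^L$. The inputs with given $a$ and $q$ form a \emph{segment} of consecutive
variables. Its length is $n/m^L\ge2n/k>\ceil{n/k}+2$. Hence no block contains inputs with
$c\le3$ from two different segments.

For every $q$, two consecutive inputs among $(1,q,1)$, $(1,q,2)$, $(1,q,3)$ lie in a common
block. So we can fix $c\in\{1,2\}$ such that, for at least half of all $q$, the inputs
$(1,q,c)$ and $(1,q,c+1)$ lie in a common block $\beta$. These blocks are distinct, and they
form the set $I$. Call the two inputs $x^1_\beta$ and $x^2_\beta$, and put
$\pi_1(\beta)=\pi_2(\beta)=q$. We show that $I$ links $S_1=S_{1,c}$ and $S_2=S_{1,c+1}$.

Input $q$ of $S_1$ is the disjunction of the cell $(q,c)$, and input $q$ of $S_2$ is the
disjunction of the cell $(q,c+1)$. Let $J$ and the constants be given. If $q=\pi_1(\beta)$
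with $\beta\in J$, leave $x^1_\beta,x^2_\beta$ free. For any other $q$, put the constant for
$S_1$ on $(1,q,c)$ and the constant for $S_2$ on $(2,q,c+1)$. In both cases set the rest of
the two cells to 0. This gives the second condition of Definition~\ref{def:link}.

In a block of $J$ nothing has been fixed so far, and we set all its inputs except the two
free ones to 0. In any other block at most two inputs have been fixed, and at most one of
them to 1. The block has a third input, so it can be completed to contain exactly one 1. This
gives the first condition.

The clause $\neg y_k$ holds in every run with $k-1$ ones. So Lemma~\ref{lem:red} applies with
$K'=k-1$ and $t=L-1$. For $f=\mw^n_k$, take $L=\floor{\log_m(k/2)}$ and use
Observation~\ref{obs:start}. \qed
\end{proof}

\subsection{Arbitrary Order of Inputs}

The order matters in Theorem~\ref{thm:clauses}. If every clause has length $m$ and is placed
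in a row of its own, then the first column is quickly derived to be all ones, and unit
propagation finishes the refutation. We now give a formula for which no order helps.

Put $M=m^8$. Fix a power $b$ of $m$ that is so large that, with $h=\floor{b/2}$,
\begin{equation}\label{eq:b}
b>m^2M,\qquad b/3+2M\le h,\qquad bM\exp\bigl(-b/(72M)\bigr)\le1/4.
\end{equation}

\begin{lemma}\label{lem:any}
There is $\alpha>0$ with the following property. Let $n$ be large, let $f$ start with
$L=d-2$ splitting levels, and let $j=8$. For every partition of the inputs into blocks of
size $b$ with quota $h$, some set of at least $\alpha m^t$ blocks links two splitters.
\end{lemma}

\begin{proof}
{\em Controlling one cell.} Consider the incomparable points
\[
a^1=(2,1,1,1,1,m,m,m),\qquad a^2=(1,2,1,1,1,m,m,m).
\]
Let $U\subseteq[m]^8$ be the set of points comparable with at least one of them. Then
$|U|\le2\bigl(2+m(m-1)\bigr)m^3\le2m^5\le M/4$. In a cell, set to 1 the inputs strictly below
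$a^1$ or $a^2$, and set to 0 the inputs strictly above $a^1$ or $a^2$. By incomparability
this is consistent and leaves $a^1,a^2$ unset. By Observation~\ref{obs:box}, output $a^i$ of
the cell equals its input $a^i$, whatever the inputs outside $U$ are. By the same observation
we may shift the whole pattern by any vector $\tau$. Then output $a^i$ equals input
$a^i+\tau$. We say that the inputs in $U+\tau$ are \emph{used}.

\smallskip
{\em Choosing the blocks.} There are $m^2$ values of $c$. Every block has at least $b/m^2>M$
inputs with the same $c$, and these meet at least two cells. Fix a value $c$ for which this
happens in at least $n/(bm^2)$ blocks, and call these blocks \emph{candidates}. From now on
only the cells $(q,c)$ are considered. Put $S_i=S_{a^i,c}$.

Each candidate $\beta$ picks two cells that it meets, $(\pi_1(\beta),c)$ and
$(\pi_2(\beta),c)$. Two candidates \emph{clash} if some block meets a picked cell of each.
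The two cells of a candidate meet at most $2M$ blocks, these blocks meet at most $2Mb$ cells,
and each cell is picked by at most $M$ candidates. So a greedy choice gives a set $I$ of at
least $n/(2M^2b^2m^2)\ge\alpha m^t$ candidates without clashes. Their picked cells are all
different.

\smallskip
{\em Choosing the shifts.} First choose the shifts of all cells independently and uniformly.
The number of used inputs of a block has expectation at most $b/4$. It is a sum of
independent variables, one for each cell, whose ranges have lengths at most $M$ and total
length at most $b$. By Hoeffding's inequality it exceeds $b/3$ with probability at most
$\exp(-b/(72M))$. A block shares cells with at most $bM$ blocks, including itself. By
\eqref{eq:b} and Lemma~\ref{lem:lll}, there are shifts for which every block has at most
$b/3$ used inputs.

Next, for $\beta\in I$ and $i=1,2$, change the shift $\tau$ of the cell $(\pi_i(\beta),c)$ so
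that its input $a^i+\tau$ lies in $\beta$. Call this input $x^i_\beta$. Every block meets at
most two of the changed cells, so it now has at most $b/3+2M\le h$ used inputs.

\smallskip
{\em Linking.} Let $J$ and the constants be given. Put the shifted pattern into every cell
$(q,c)$. Its input $a^i+\tau$ is left free if $q\in\pi_i(J)$, and otherwise it receives the
constant prescribed to input $q$ of $S_i$. This gives the second condition of
Definition~\ref{def:link}. So far at most $h$ inputs of each block have been fixed, and at
most $h-2$ if the block is in $J$. Since $h\le b-h$, the unused inputs can be fixed so that
the first condition holds. \qed
\end{proof}

Cut $x_1,\dots,x_n$ into intervals of length $b$. Let $\BL^n$ contain, for each interval, all
positive clauses on $b-h+1$ of its variables. This formula says that every interval has at
least $h$ ones, so every model has at least $K=hn/b$ ones.

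\begin{theorem}\label{thm:order}
For every order in which $x_1,\dots,x_n$ are given to $\mw^n_K$, all refutations of
$\BL^n\wedge\enc^+(\mw^n_K)$ have length at least $2^{n^{1-o(1)}}$.
\end{theorem}

\begin{proof}
We have $K\ge n/3\ge m^{d-2}$, so the network starts with $d-2$ splitting levels. In any
order, $\BL^n$ is a block formula with blocks of size $b$ and quota $h$. Apply
Lemmas~\ref{lem:any} and~\ref{lem:red} with $K'=K-1$ and $t=d-10$. \qed
\end{proof}

The same proof works if the condition on each interval is encoded in any other way with
private auxiliary variables.

\section{Comparison with Odd-Even Encodings}\label{sec:comp}

The wires of an odd-even network count the ones in intervals of the input. This lets
resolution follow a dynamic program, in the usual way for formulas of small branch-width
(compare \cite{ar}). The \emph{size} of an encoding is its number of clauses.

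\begin{theorem}\label{thm:upper}
Let $2\le k\le n$. Let $F$ be a CNF formula on $x_1,\dots,x_n$ in which each clause lies
within $w$ consecutive variables, and suppose that every model of $F$ has at least $k$ ones.
Then $F\wedge\enc(\oes^n_k)$ has a refutation of width $O(w)$ whose length is at most
$2^{O(w)}$ times the size of the encoding.
\end{theorem}

\begin{proof}
Each recursive call works on an interval $Y$ and has selected outputs $y^Y_p$,
$1\le p\le\min(k,|Y|)$. The recursion ends when $|Y|=1$. Let $\partial Y$ consist of the
first $w$ and the last $w$ variables of $Y$. For an assignment $\tau$ to $\partial Y$, let
$\nu(Y,\tau)$ be the least number of ones in an assignment to $Y$ that extends $\tau$ and
satisfies the clauses of $F$ inside $Y$. It is $\infty$ if there is no such assignment. We
treat $\tau$ as a conjunction of literals. By induction on $|Y|$ we derive the clause
$\neg\tau$ if $\nu(Y,\tau)=\infty$, and otherwise the clauses
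\[
\tau\Rightarrow y^Y_p\qquad\text{for }1\le p\le\min(k,\nu(Y,\tau)).
\]
For $|Y|=1$ these are tautologies or weakenings of clauses of $F$.

Let $Y$ have columns $Y_1,\dots,Y_m$. The set $\bigcup_i\partial Y_i$ contains $\partial Y$.
It also contains the variables of every clause that lies inside $Y$ but not inside one
column. Take an assignment $\sigma$ to this set, let $\tau$ be its restriction to
$\partial Y$, and put $\nu_i=\nu(Y_i,\sigma|_{\partial Y_i})$. If $\sigma$ falsifies one of
the clauses just mentioned, or if some $\nu_i=\infty$, then we get $\neg\sigma$ by weakening.

Otherwise the optimal assignments to the columns can be joined, so
$\nu(Y,\tau)\le\sum_i\nu_i$. By induction and weakening we have $\sigma\Rightarrow y^{Y_i}_p$
for $p\le\min(k,\nu_i)$. Run the merger on the sorted columns in which exactly these wires
are 1. For each sorter output $u$ that is 1 in this run, in the order of evaluation, we
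derive $\sigma\Rightarrow u$ from a forward clause in at most $m$ steps. The merger is
correct, so these wires include $y^Y_p$ for all $p\le\min(k,\nu(Y,\tau))$.

Having done this for every $\sigma$, we resolve away the variables of $\sigma$ outside
$\partial Y$ and obtain the required clauses. There are at most $2^{2wm}$ assignments
$\sigma$, and the work for each is linear in the size of the encoding of the merger.

For the whole input, every $\tau$ has $\nu\ge k$ or $\nu=\infty$. With $\neg y_k$ we get
$\neg\tau$ for all $\tau$, and then the empty clause. No clause has more than $2wm+m+1$
literals. \qed
\end{proof}

\begin{corollary}\label{cor:easy}
The formula $\BL^n\wedge\enc(\oes^n_K)$ has a refutation of constant width and of length
linear in the size of the encoding. The same holds for $\CL^n_k\wedge\enc(\oes^n_k)$ if $n/k$
is bounded.
\end{corollary}

Since the width is constant, a clause-learning solver with random decisions, frequent
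restarts and no clause deletion refutes these formulas in polynomial time with high
probability \cite{aft}.

It remains to give the opposite separation. Let $f'$ be a copy of $\mw^n_{K+1}$ with inputs
$x_1,\dots,x_n$ and fresh variables for all other wires. Let $\RV^n$ consist of the backward
clauses of $f'$ and the unit clause $y'_{K+1}$. Every model of $\RV^n$ has at least $K+1$
true inputs.

\begin{theorem}\label{thm:converse}
The formula $\RV^n\wedge\enc(\mw^n_{K+1})$ has a refutation of constant width and of length
linear in the size of the encoding. For every order in which $x_1,\dots,x_n$ are given to
$\oes^n_{K+1}$, all refutations of $\RV^n\wedge\enc^+(\oes^n_{K+1})$ have length at least
$2^{n^{1-o(1)}}$.
\end{theorem}

\begin{proof}
For the first statement we derive $u'\Rightarrow u$ for every wire $u$ and its copy $u'$. For
the outputs of a sorter these implications follow from the implications for its inputs, the
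backward clauses of its copy and its own forward clauses. At most $4m$ variables are
involved, so $O(1)$ steps suffice. At the end we use $y'_{K+1}$ and $\neg y_{K+1}$.

For the second statement, let $n$ be so large that $K\ge b$. The recursive calls of
$\oes^n_{K+1}$ on $b$ inputs partition the variables into blocks, and each of these calls
sorts its block completely. Fix the outputs of each call to $h$ ones followed by $b-h$ zeros,
and fix all later wires to the resulting values. This satisfies the local clauses of all
later sorters, and also $\neg y_{K+1}$. What remains of the clauses of one call is satisfied
by its run on any input with $h$ ones. So the odd-even encoding has become a block formula
with quota $h$. The rest of the formula consists of local clauses of $f'$ and of the clause
$y'_{K+1}$, which holds in every run with $K+1$ ones. Since $f'$ starts with $d-2$ splitting
levels, we can apply Lemmas~\ref{lem:any} and~\ref{lem:red} to it, with $K'=K+1$. \qed
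\end{proof}

All formulas in our lower bounds can be refuted by trying the $2^n$ inputs and using unit
propagation. Hence the exponent $n^{1-o(1)}$ is optimal up to the $o(1)$ term.

\section{Conclusions}\label{sec:concl}

We have shown that neither of the $m$-wise and $m$-odd-even encodings can replace the other
without an exponential loss in resolution, even if the inputs may be reordered. The two
directions differ in character. Our hard formula for the odd-even network contains a whole
$m$-wise network, while the hard formulas for the $m$-wise network fall apart into pieces of
constant size. For them the damage is done by the sorting of rows, and no better merger can
undo it. By Theorem~\ref{thm:clauses} with $k=\floor{n/3}$, starting with
$(1+\varepsilon)\log_m\log n$ splitting levels, for any fixed $\varepsilon>0$, already
excludes refutations of length polynomial in $n$.

These results agree in direction with the experiments in \cite{kp}. They are asymptotic,
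however, and the constants are large, so we do not claim that they account for the measured
running times. We have treated only columns of equal size, and the lower bounds do not cover
solver techniques that go beyond resolution. We also leave open whether disjoint clauses of
length three are hard for the 2-wise and 4-wise encodings under every order of the inputs.

\end{document}
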